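# Exact Performance of the Kalman Filter Based Tracking Algorithm with Complex Gaussian Regressors

Claude

*Autonomous unpublished manuscript*

Abstract—**The Kalman filter based algorithm for tracking a random walk in a linear regression is considered. The regressors are i.i.d. circular complex Gaussian vectors, the noises are white and independent of them, and the drift covariance used in the algorithm is proportional to the inverse of the regressor covariance. The random Riccati equation is then solved in every dimension $d$ and for every gain. The Laplace transform of its stationary law is a determinant, formed from solutions of a scalar second-order differential equation at $d$ parameter values. This gives the exact excess mean square error for any true noise variance and drift covariance, and the exact minimax error over all estimators at a given drift level. When the initial matrix is proportional to the design covariance, the learning curve and the exact mean square forgetting rate are also obtained.**

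## I. Introduction

Consider the linear regression

$$y_k=\varphi_k^*\theta_k+v_k,\qquad k\ge1 \tag{1}$$

where $y_k$ and $\varphi_k\in\mathbb C^d$ are observed, $v_k$ is noise, and $*$ denotes conjugate transposition. The parameter drifts according to

$$\theta_{k+1}=\theta_k+\gamma w_{k+1}. \tag{2}$$

A tracking algorithm forms an estimate $\hat\theta_{k+1}$ from the first $k$ observations. Put $\tilde\theta_k=\theta_k-\hat\theta_k$, $\Pi_k^0=E[\tilde\theta_k\tilde\theta_k^*]$ and $S=E[\varphi_k\varphi_k^*]$. The usual scalar measure of quality is the excess mean square error

$$J_k=\operatorname{tr}(S\Pi^0_{k+1}). \tag{3}$$

Guo and Ljung [10] showed, for real data and small gains, that $\Pi_k^0$ is close to the solution of a deterministic linear recursion. Their theorem covers least mean squares (LMS), recursive least squares, and the Kalman filter (KF) based algorithm. They turn to approximation because they regard exact expressions as out of reach, apart from cases like scalar LMS with independent data.

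We ask whether this is so for the KF algorithm, the hardest member of their family. Its gain comes from a random matrix Riccati equation, and neither that matrix nor its inverse obeys a linear recursion. Is there nevertheless a natural setting, in arbitrary dimension, in which a deterministic linear equation gives the performance exactly?

*Example 1.1—A Preview Example:* Let $d=1$, let the $\varphi_k$ be independent standard complex Gaussian variables, and let $q$ be the ratio of the drift variance to the noise variance. In units of the noise variance, the conditional error variance of the Kalman filter is $X_k=Y_k+q$, where $1/Y_k=1/X_{k-1}+|\varphi_k|^2$. Since $|\varphi_k|^2$ is exponentially distributed, integration by parts gives

$$E[f(Y_k)+Y_k^2f'(Y_k)\mid X_{k-1}]=f(X_{k-1}).$$

Take $f(p)=e^{-tp}$. In the steady state, $u(t)=Ee^{-tY_k}$ then satisfies

$$tu''=(1-e^{-qt})u. \tag{4}$$

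It is the bounded solution with $u(0)=1$, and $EX_k=q-u'(0)$. □

This scalar device is known from the theory of disordered chains [5], [15]. For $d>1$, every observation rotates the eigenvectors of the Riccati matrix and couples its eigenvalues. Our main finding is that the problem still reduces to a scalar equation, namely

$$tu''-(d-1)u'=(1-\kappa e^{-qt})u,\qquad t>0. \tag{5}$$

Equation (5) has a nonzero bounded solution that is smooth at the origin only for a sequence of values $\kappa_1<\kappa_2<\cdots$. The first $d$ of them are the eigenvalues of an explicit matrix, and their solutions determine the stationary law. The ratios $\kappa_i/\kappa_n$, $i\le d<n$, are the modes of the transient.

Earlier work on the KF with random regressors gives stability and existence of a stationary regime [4], [9], small gain approximations and expansions [1], [10], bounds [16], and limits for large dimension [17]. Explicit stationary laws are known when both the observation term and the drift covariance are gamma or Wishart variables [2], [14], which excludes a constant drift covariance. A continuous-time matrix recursion of Kesten type has been reduced to a one-particle problem in [8]. We know of no earlier exact solution for constant drift covariance and $d>1$. The main ingredient that we take from random matrix theory is the law of the eigenvalues after a complex Gaussian rank-one update [6], together with the fact that this update preserves determinantal structure [13].

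Section II describes the algorithm, and Section III states and discusses the results. Section IV gives a general identity for one Riccati step. It is applied in Section V to prove the results.

## II. The Tracking Algorithm

In the parameterization of [10], the KF algorithm is

$$\hat\theta_{k+1}=\hat\theta_k+\mu L_k(y_k-\varphi_k^*\hat\theta_k),\qquad L_k=\frac{P_{k-1}\varphi_k}{R+\mu\varphi_k^*P_{k-1}\varphi_k} \tag{6}$$

$$P_k=P_{k-1}-\mu L_k\varphi_k^*P_{k-1}+\mu Q. \tag{7}$$

The numbers $\mu,R>0$ and the matrices $Q,P_0>0$ are deterministic design variables. They need not agree with the true covariances. We study the choice

$$Q=Q_0S^{-1},\qquad Q_0>0\ \text{a scalar}. \tag{8}$$

Introduce

$$x_k=S^{-1/2}\varphi_k,\qquad X_k=\frac{\mu}{R}S^{1/2}P_kS^{1/2},\qquad q=\frac{\mu^2Q_0}{R}. \tag{9}$$

Then (7) becomes

$$X_k=Y_k+qI,\qquad Y_k=(X_{k-1}^{-1}+x_kx_k^*)^{-1}. \tag{10}$$

We also put $Y_0=X_0-qI$. The scaled error $\xi_k=S^{1/2}\tilde\theta_{k+1}$ has $E\|\xi_k\|^2=J_k$ and obeys

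$$\xi_k=A_k\xi_{k-1}-g_kv_k+\gamma S^{1/2}w_{k+1},\qquad g_k=Y_kx_k,\quad A_k=I-g_kx_k^*. \tag{11}$$

## III. The Main Results

### A. The Assumptions

We need one condition on the regressors, one on the noises, and one on the design.

*P1:* The $\varphi_k$ are independent circular complex Gaussian vectors with mean zero and covariance $S>0$.

*P2:* The variables $\tilde\theta_1,v_1,v_2,\ldots,w_2,w_3,\ldots$ have finite second moments. Any two different ones, $a$ and $a'$, satisfy $E[a(a')^*]=0$. The whole family is independent of $\{\varphi_k\}$, and $E|v_k|^2=R_v\ge0$, $E[w_kw_k^*]=Q_w\ge0$.

*P3:* The matrix $Q$ is given by (8).

The size of the drift, as seen in the output, is denoted by

$$\tau=\gamma^2\operatorname{tr}(SQ_w).$$

### B. The Results

Index $d\times d$ matrices by $0,\ldots,d-1$. Let $H_a$ be lower triangular, and let $N$ vanish outside the first superdiagonal, with

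$$(H_a)_{nj}=\binom nj a^{n-j},\qquad N_{n,n+1}=d-1-n,\qquad B=H_q(I+N). \tag{12}$$

Call a real number $\kappa$ *characteristic* if (5) has a nonzero bounded solution in $C^\infty[0,\infty)$.

*Proposition 3.1:* For every $d\ge1$ and $q>0$, the characteristic values form a sequence $0<\kappa_1<\kappa_2<\cdots$ tending to infinity. The corresponding solutions $u_1,u_2,\ldots$ are unique up to constant factors. The values $\kappa_1,\ldots,\kappa_d$ are the eigenvalues of $B$, and $u_i(0)\neq0$ for $i\le d$. For $n>d$, $u_n$ has a zero of order exactly $d$ at the origin.

We take the solutions real, with $u_i(0)=1$ for $i\le d$ and $\langle u_n,u_n\rangle=1$ for $n>d$, where

$$\langle f,g\rangle=\int_0^\infty f(t)g(t)\,t^{-d}e^{-qt}\,dt. \tag{13}$$

Write $\Delta(z)=\prod_{1\le i<j\le d}(z_j-z_i)$, and define

$$m(q)=dq-\sum_{i=1}^d\omega_i\,u_i^{(d)}(0),\qquad \omega_i=\frac{(d-1)!}{\prod_{j\le d,\,j\ne i}(\kappa_i-\kappa_j)}. \tag{14}$$

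*Theorem 3.1:* Assume P1–P3, and let $P_0>0$ be arbitrary.

i) $Y_k$ converges in law to a random matrix $Y$ with finite moments of all orders. For every $T\ge0$ with distinct eigenvalues $t_1,\ldots,t_d$,

$$Ee^{-\operatorname{tr}(TY)}=[(d-1)!]^d\,\frac{\det\big(u_i(t_j)\big)_{i,j=1}^d}{\Delta(\kappa)\,\Delta(t)}. \tag{15}$$

Moreover, $E\operatorname{tr}X_k\to E\operatorname{tr}(Y+qI)=m(q)$.

ii) The function $m$ is nondecreasing and continuously differentiable. The matrices $\Pi_k^0$ converge to a limit $\Pi$, and

$$\lim_{k\to\infty}J_k=\operatorname{tr}(S\Pi)=R_v\,m(q)+\Big(\frac{\tau}{d}-qR_v\Big)m'(q). \tag{16}$$

If $Q_w$ is a multiple of $S^{-1}$, then $\Pi=d^{-1}\operatorname{tr}(S\Pi)\,S^{-1}$.

The next theorem describes the transient.

*Theorem 3.2:* Assume P1–P3, and let $P_0=p_0Q$ with $p_0>\mu$, so that $X_0=bI$ with $b=qp_0/\mu>q$. Put $m_k(q,b)=E\operatorname{tr}X_k$.

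i) For all $k\ge0$,

$$J_k=R_vm_k+\Big(\frac\tau d-qR_v\Big)\frac{\partial m_k}{\partial q}+\Big(\frac{J_0}{d}-bR_v\Big)\frac{\partial m_k}{\partial b}. \tag{17}$$

ii) For $i\le d$, let $h_i$ be the product of $e^{-(b-q)t}$ and a polynomial of degree less than $d$, chosen so that $u_i-h_i=O(t^d)$ at the origin. For all $k>d$, with absolute convergence,

$$m_k=m(q)+\sum_{i=1}^d\sum_{n>d}\omega_i\,u_n^{(d)}(0)\,\langle u_i-h_i,u_n\rangle\Big(\frac{\kappa_i}{\kappa_n}\Big)^k. \tag{18}$$

iii) There is a constant $c=c(d,q,b)>0$ such that

$$E\operatorname{tr}\big[(A_k\cdots A_1)(A_k\cdots A_1)^*\big]=\frac{\partial m_k}{\partial b}=(c+o(1))\Big(\frac{\kappa_d}{\kappa_{d+1}}\Big)^k. \tag{19}$$

The function $m$ also gives a limit that no estimator can pass.

*Corollary 3.1:* Assume P1, and fix $\gamma,R_v,\tau_0>0$. Let $\mathcal C$ be the class of all laws of $\theta_1,\{v_k\},\{w_k\}$ that satisfy P2, with $\theta_1$ in place of $\tilde\theta_1$, and have $\tau\le\tau_0$. Then

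$$\inf\ \sup_{\mathcal C}\ \limsup_{k\to\infty}J_k=R_v\,m(q^*),\qquad q^*=\frac{\tau_0}{dR_v} \tag{20}$$

where the infimum is over all sequences of estimators $\hat\theta_{k+1}$ that are measurable functions of $\{y_l,\varphi_l,\ l\le k\}$. It is attained by (6)–(8) with $q=q^*$ and $\hat\theta_1=0$.

The proofs are given in Section V.

### C. Comparison with the Small Gain Approximation

Under (8), the stationary KF equation in [10, Section III-G] gives

$$\operatorname{tr}(S\Pi)\approx\frac{dR_v\sqrt q}{2}+\frac{\tau}{2\sqrt q}.$$

This is (16) with $m(q)$ replaced by $d\sqrt q$. The whole approximation error in $\operatorname{tr}(S\Pi)$, for all $R_v$ and $Q_w$, is therefore determined by the one function $m(q)-d\sqrt q$.

The difference can be large. Since $X_{k-1}-Y_k$ has rank one, interlacing shows that the $j$th smallest eigenvalue of $X_k$ is at least $jq$ in the steady state. Hence $m(q)\ge qd(d+1)/2$, and $m(q)/(d\sqrt q)$ is large whenever $d\sqrt q$ is large. For long filters this happens even at small gains.

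### D. The Regressors and Noises: Conditions P1 and P2

Condition P1 is the price of exactness. It is the usual model of independent Rayleigh fading in complex baseband, and it is much narrower than the mixing conditions in [10]. The proof uses the exponential distribution of the squared moduli of the coordinates of $x_k$. It does not cover real or dependent regressors.

Condition P2 excludes feedback from the noises to the regressors. It does not require Gaussian noises or moments beyond the second.

### E. The Design Matrix: Condition P3

Condition P3 restricts the algorithm and leaves the true $Q_w$ free. By (16), the resulting error depends on $Q_w$ only through $\tau$. Corollary 3.1 shows that (8) is an optimal choice when the size of the drift is known and its directions are not. For a general $Q_w$ we determine $\operatorname{tr}(S\Pi)$, but not the separate entries of $\Pi$.

### F. The Practical Use of the Theorems

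Differentiating (5) $n$ times at the origin gives

$$u^{(n)}(0)+(d-1-n)\,u^{(n+1)}(0)=\kappa\sum_{j=0}^n\binom nj(-q)^{n-j}u^{(j)}(0). \tag{21}$$

For $\kappa=\kappa_i$, $i\le d$, this recursion leaves $u(0)$ and $u^{(d)}(0)$ free. Let $\phi_i$ and $\psi_i$ be the power series for which this pair is $(1,0)$ and $(0,1)$, respectively. They converge everywhere, since the origin is a regular singular point and the only finite singularity. We have $u_i=\phi_i+u_i^{(d)}(0)\psi_i$, and $|\psi_i|\to\infty$ by Lemma 5.4-i) below. Thus

$$m(q)=dq+\sum_{i=1}^d\omega_i\lim_{t\to\infty}\frac{\phi_i(t)}{\psi_i(t)}.$$

The evaluation needs one $d\times d$ eigenvalue problem and $d$ uncoupled scalar problems. For $d=2$, the values $\kappa_1,\kappa_2$ are the roots of $\kappa^2-(2+q)\kappa+1$, and

$$m(q)=2q+\frac{u_1''(0)-u_2''(0)}{\sqrt{q^2+4q}}.$$

## IV. A General Theorem

We now show that a Riccati step acts linearly on the mean of an interpolation polynomial.

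### A. Notations

a) Let $X\ge0$ have eigenvalues $p_1,\ldots,p_d$, and let $f\in C^\infty[0,\infty)$. Write the polynomial that interpolates $f$ at these points, counted with multiplicity, as $\sum_{j<d}c_j(-p)^j$. Define the row vector

$$[f]_X=(c_0,\ldots,c_{d-1}).$$

It is continuous in $X$, by Newton's interpolation formula. If $f$ is a polynomial of degree less than $d$, it does not depend on $X$, and we write $[f]$.

b) For $\mathbf f=(f_1,\ldots,f_d)$, let $[\mathbf f]_X$ be the matrix with rows $[f_i]_X$. For distinct eigenvalues,

$$\det[\mathbf f]_X=\frac{\det(f_i(p_j))}{\Delta(-p)}. \tag{22}$$

c) Put $\Gamma(t;X)=[p\mapsto e^{-tp}]_X$. Its entries are the Cayley–Hamilton coefficients of $e^{-tX}$. Newton's formula and the mean value theorem for divided differences give, for $t\ge0$,

$$\|\partial_t^n\Gamma(t;X)\|\le C_n(1+t)^{d-1}(1+\|X\|)^{n+d-1}. \tag{23}$$

Let $e_0,\ldots,e_{d-1}$ be the unit column vectors, and put $e=e_{d-1}$. The interpolant of $(-p)^d$ is $(-p)^d-\prod_j(p_j-p)$. Therefore

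$$\partial_t^n\Gamma(0;X)=e_n^*\quad(n<d),\qquad \partial_t^d\Gamma(0;X)\,e=-\operatorname{tr}X. \tag{24}$$

d) Put $\mathcal D=t\partial_t^2-(d-1)\partial_t$, so that (5) reads $(1-\mathcal D)u=\kappa e^{-qt}u$. Define two operators on $C^\infty[0,\infty)$ by

$$\mathcal Nf(p)=(d-1)pf(p)-p^2f'(p),\qquad \mathcal Kf(p)=\int_0^\infty e^{-s}(1+sp)^{d-1}f\Big(\frac p{1+sp}\Big)ds. \tag{25}$$

Differentiating $(1+sp)^{d-1}f(p/(1+sp))$ in $s$ replaces $f$ by $\mathcal Nf$. An integration by parts hence gives

$$\mathcal K(1-\mathcal N)f=f. \tag{26}$$

Direct calculation shows that $\mathcal Ne^{-tp}=\mathcal De^{-tp}$. It also shows that $1-\mathcal N$ preserves the polynomials of degree less than $d$, with $[(1-\mathcal N)f]=[f](I+N)$. By (26), $\mathcal K$ preserves them too, with $[\mathcal Kf]=[f](I+N)^{-1}$.

### B. The General Theorem

*Theorem 4.1:* Let $X>0$ be deterministic, let $x$ be a standard circular complex Gaussian vector, and put $Y=(X^{-1}+xx^*)^{-1}$. For all $f,f_1,\ldots,f_d\in C^\infty[0,\infty)$,

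$$E\det[\mathbf f]_Y=\det[\mathcal K\mathbf f]_X \tag{27}$$

$$E[f]_Y=[\mathcal Kf]_X(I+N). \tag{28}$$

The proof is in Appendix A.

*Corollary 4.1:* Assume P1, and let $Y_k$ follow (10) from a deterministic $Y_0\ge0$. Put $\mathcal Tf(p)=(\mathcal Kf)(p+q)$ and $G_k(t)=E\Gamma(t;Y_k)$. Then, for $k\ge1$,

$$E[f]_{Y_k}=[\mathcal T^kf]_{Y_0}B^k \tag{29}$$

$$E\det[\mathbf f]_{Y_k}=\det E[\mathbf f]_{Y_k} \tag{30}$$

$$(1-\mathcal D)G_k=e^{-qt}G_{k-1}B. \tag{31}$$

*Proof:* Translation of the nodes gives $[f]_{Y+qI}=[f(\cdot+q)]_YH_q$, and $\det H_q=1$. By Theorem 4.1, the conditional means of $[f]_{Y_k}$ and $\det[\mathbf f]_{Y_k}$ given $Y_{k-1}$ are therefore $[\mathcal Tf]_{Y_{k-1}}B$ and $\det[\mathcal T\mathbf f]_{Y_{k-1}}$. Iteration gives (29) and $E\det[\mathbf f]_{Y_k}=\det[\mathcal T^k\mathbf f]_{Y_0}$. Since $\det B=1$, (30) follows.

For (31), take $f=(1-\mathcal N)e^{-tp}=(1-\mathcal D)e^{-tp}$. By (26), $\mathcal Tf=e^{-qt}e^{-tp}$. Derivatives in $t$ commute with the expectation because $0\le Y_k\le Y_0+kqI$. □

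Equation (31) is the exact deterministic linear recursion asked for in Section I. Since $B$ does not depend on $t$, diagonalizing it separates (31) into scalar equations. Identities of the type (30) are known as Giambelli compatibility [3].

## V. Analysis of the KF Algorithm

### A. The Stationary Regime

Existence of a stationary regime is known in greater generality [4]. We give a short proof that also provides the moments and derivatives needed here.

For every vector $g$, completion of squares gives

$$X_k\le(I-gx_k^*)X_{k-1}(I-gx_k^*)^*+gg^*+qI \tag{32}$$

with equality for $g=g_k$. Put $\Phi_{k,l}=A_k\cdots A_{l+1}$ and $\Phi_{k,k}=I$. Then

$$X_k=\Phi_{k,0}X_0\Phi_{k,0}^*+\sum_{l=1}^k\Phi_{k,l}(g_lg_l^*+qI)\Phi_{k,l}^*. \tag{33}$$

Let $C_k$ be the conditional mean of $\xi_k\xi_k^*$ given the regressors, and put $V=\gamma^2S^{1/2}Q_wS^{1/2}$, so that $\operatorname{tr}V=\tau$. By (11) and P2,

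$$C_k=\Phi_{k,0}C_0\Phi_{k,0}^*+\sum_{l=1}^k\Phi_{k,l}(R_vg_lg_l^*+V)\Phi_{k,l}^*. \tag{34}$$

Since $Y_kX_{k-1}^{-1}=A_k$, the derivative of $Y_k$ with respect to $X_{k-1}$ is the map $M\mapsto A_kMA_k^*$. For $X_0=bI$, $b>0$, this gives

$$\partial_bm_k=E\operatorname{tr}\Phi_{k,0}\Phi_{k,0}^*,\qquad \partial_qm_k=\sum_{l=1}^kE\operatorname{tr}\Phi_{k,l}\Phi_{k,l}^*. \tag{35}$$

Differentiation under the expectation is justified by (33) and $X_k\le(b+kq)I$.

Extend $\{x_k\}$ to an i.i.d. sequence indexed by all integers.

*Lemma 5.1:* Equation (10) has a stationary solution $\bar X_k$ with finite moments of all orders and a unitarily invariant law. Mark the quantities formed from it by bars. For every $X_0>0$ and every finite $r\ge1$, both $\bar\Phi_{k,0}$ and $X_k-\bar X_k$ tend to zero in $L^r$.

*Proof:* Consider any solution over $n\ge d$ steps ending at time $k$. Let $W_j$ be the sum of the first $j$ of the matrices $x_lx_l^*$ in this interval, and put $a=1+q\operatorname{tr}W_n$. We have $X_l^{-1}=F(X_{l-1}^{-1}+x_lx_l^*)$, where $F(Z)=Z(I+qZ)^{-1}$. The map $F$ preserves order, and $F(Z)\ge Z/a$ for $0\le Z\le W_n$. Induction gives $X_{k-n+j}^{-1}\ge a^{-j}W_j$, and so

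$$X_k\le(1+q\operatorname{tr}W_n)^nW_n^{-1}.$$

The diagonal entries of $W_n^{-1}$ are reciprocals of gamma variables with shape $n-d+1$. Hence the right side is in $L^r$ when $n$ is large enough.

The recursion (10) preserves order, and its values are at least $qI$. The solution started from $qI$ at time $-j$ therefore increases with $j$. By the above bound it converges, almost surely and in every $L^r$, to a stationary solution $\bar X_k$. Replacing all $x_l$ by $Ux_l$, with $U$ unitary, conjugates this solution by $U$ and does not change its law.

Iterating the equality in (32) gives $q\sum_{n\ge0}\bar\Phi_{0,-n}\bar\Phi_{0,-n}^*\le\bar X_0$. Thus $\bar\Phi_{0,-n}\to0$ almost surely and in every $L^r$. By stationarity, $\bar\Phi_{k,0}\to0$ in every $L^r$.

Using $g=\bar g_k$ in (32) and iterating, we get

$$X_k-\bar X_k\le\bar\Phi_{k,0}X_0\bar\Phi_{k,0}^*.$$

From below, $X_k$ is bounded by the solution started from $qI$ at time 1. By stationarity and the construction of $\bar X$, the $L^r$ distance between that solution and $\bar X_k$ tends to zero. □

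Put $\bar m(q)=E\operatorname{tr}\bar X_0$.

*Lemma 5.2:* Assertion ii) of Theorem 3.1 holds with $\bar m$ in place of $m$. Also, $E\operatorname{tr}\Phi_{k,0}\Phi_{k,0}^*\to0$.

*Proof:* By Lemma 5.1, $g_k-\bar g_k$ and $A_k-\bar A_k$ tend to zero in every $L^r$. For fixed $n$, the means of the $n$ most recent terms of (34) therefore converge to their stationary counterparts.

The remaining terms of (34) are bounded by a constant times the remaining terms of (33). The latter add up to $\Phi_{k,k-n}X_{k-n}\Phi_{k,k-n}^*$. As $k\to\infty$, its mean tends to $E\bar\Phi_{n,0}\bar X_0\bar\Phi_{n,0}^*$, which tends to zero as $n\to\infty$ by Hölder's inequality. Consequently

$$EC_k\to\sum_{l\le0}E\,\bar\Phi_{0,l}(R_v\bar g_l\bar g_l^*+V)\bar\Phi_{0,l}^*. \tag{36}$$

The case $C_0=I$, $R_v=0$, $V=0$ gives the last assertion of the lemma.

Define

$$\nu(q)=\sum_{l\le0}E\|\bar\Phi_{0,l}\bar g_l\|^2,\qquad \Lambda(q)=\sum_{l\le0}E\operatorname{tr}\bar\Phi_{0,l}\bar\Phi_{0,l}^*.$$

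By unitary invariance, $E\bar\Phi_{0,l}^*\bar\Phi_{0,l}$ is a multiple of $I$. Hence (36) gives $J_k\to R_v\nu+\tau\Lambda/d$. If $V$ is a multiple of $I$, so is the limit in (36). The choice $C_0=X_0$, $R_v=1$, $V=qI$ gives $\bar m=\nu+q\Lambda$. It remains to prove that $\Lambda$ is continuous and equals $\bar m'$.

For $a\ge1$, induction in (10) gives $\bar X_k(q)\le\bar X_k(aq)\le a\bar X_k(q)$. So $\bar X_k$ and $\bar m$ are continuous in $q$. By Fatou's lemma, $\nu$ and $\Lambda$ are lower semicontinuous. Since $\nu+q\Lambda$ is continuous, both are continuous.

Fix $b>0$. By (35) and (36), with $C_0=0$, $R_v=0$, $V=I$, we have $\partial_qm_k\to\Lambda$. By (33), $0\le\partial_qm_k\le m_k/q$. This bound is uniform in $k$ on compact $q$-intervals, because $m_k$ is increasing in $q$ and converges. Integrating in $q$ and passing to the limit gives $\bar m'=\Lambda\ge0$. □

### B. The Matrix $B$ and Equation (5)

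*Lemma 5.3:* The matrix $B$ has $d$ distinct positive eigenvalues $\kappa_1<\cdots<\kappa_d$, and some power of $B$ has only positive entries. Its eigenvectors $\beta_i$ can be normalized to have first entry 1, and then

$$\sum_{i=1}^d\omega_i\beta_i=e,\qquad \det(\beta_1,\ldots,\beta_d)=\frac{\Delta(\kappa)\prod_{j<d}j!}{[(d-1)!]^d}. \tag{37}$$

*Proof:* We use the following theorem of Gantmacher and Krein [7]. Suppose that a nonsingular matrix has nonnegative minors, and positive entries on the first sub- and superdiagonal. Then some power of it has positive minors, and its eigenvalues are positive and simple.

The matrix $H_q$ is similar to the Pascal matrix through a positive diagonal matrix, and $I+N$ is nonnegative and bidiagonal. Both have nonnegative minors, and hence so does $B$. Also $\det B=1$, and for $n\le d-2$ we have $B_{n,n+1}=d-1-n>0$ and $B_{n+1,n}\ge(n+1)q>0$. The theorem applies.

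Since $H_q^{-1}=H_{-q}$, the equation $B\beta=\kappa\beta$ is equivalent to $(I+N)\beta=\kappa H_{-q}\beta$. This is (21) for $0\le n<d$, with the entries of $\beta$ in place of the derivatives. The first entry thus determines the others and cannot vanish. If it equals 1, entry $n$ is a polynomial in $\kappa$ of degree $n$ with leading coefficient $(d-1-n)!/(d-1)!$.

The determinant in (37) now reduces to a Vandermonde determinant. The first identity follows because $\sum_i\kappa_i^n/\prod_{j\ne i}(\kappa_i-\kappa_j)$ is zero for $n<d-1$ and one for $n=d-1$. □

Let $\mathcal H$ be the real Hilbert space with inner product (13). The next lemma is proved in Appendix B.

*Lemma 5.4:*

i) For each real $\kappa$, the solutions of (5) with at most polynomial growth are bounded at infinity and form a space of dimension at most one. All other solutions tend to infinity in modulus.

ii) There is a compact, self-adjoint, injective operator $\mathcal G$ on $\mathcal H$ with the following property. If $f\in\mathcal H$ is continuous, then $\mathcal Gf$ is the only $u\in C^2(0,\infty)$ of at most polynomial growth such that $u(0+)=0$ and $(1-\mathcal D)u=e^{-qt}f$.

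iii) The characteristic values whose solutions vanish at the origin are the reciprocals of the eigenvalues of $\mathcal G$. They form a positive sequence $\kappa_{d+1}<\kappa_{d+2}<\cdots$ tending to infinity. The normalized solutions $u_n$, $n>d$, form an orthonormal basis of $\mathcal H$. Each has a zero of order exactly $d$ at the origin, and $u_{d+1}$ can be taken nonnegative.

iv) For $k>d$ and $f\in\mathcal H$,

$$\lim_{t\to0}\frac{d!\,\mathcal G^kf(t)}{t^d}=\sum_{n>d}\kappa_n^{-k}u_n^{(d)}(0)\langle f,u_n\rangle. \tag{38}$$

The series converges absolutely and defines a bounded functional on $\mathcal H$.

The numbering anticipates the inequality $\kappa_d<\kappa_{d+1}$. It will be proved after the two theorems and is not used in their proofs.

### C. Proofs of the Main Results

*Proof of Theorem 3.1:* Put $Y=\bar X_0-qI$ and $G(t)=E\Gamma(t;Y)$. Lemma 5.1 gives the convergence and the moments in i), for every $P_0$. By (23), $G$ is smooth on $[0,\infty)$ and has at most polynomial growth.

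Apply Corollary 4.1 with $Y_0=0$. By (23) and Lemma 5.1, $G_k$ and its derivatives converge pointwise to $G$ and its derivatives. So (31) yields

$$(1-\mathcal D)G=e^{-qt}GB.$$

Thus $G\beta_i$ solves (5) with $\kappa=\kappa_i$. By (24), its derivatives of orders $0,\ldots,d-1$ at the origin are the entries of $\beta_i$. By Lemma 5.4-i), it is the unique bounded solution with value 1 at the origin. Hence $\kappa_i$ is characteristic and $u_i=G\beta_i$.

By (24) and (37),

$$E\operatorname{tr}Y=-G^{(d)}(0)e=-\sum_{i=1}^d\omega_iu_i^{(d)}(0).$$

So $\bar m=m$, and ii) follows from Lemma 5.2.

To prove (15), we use the Harish-Chandra–Itzykson–Zuber formula [11], [12]. If $T$ and $Y$ have simple eigenvalues $t_i$ and $p_j$, and $dU$ is the Haar probability measure on the unitary group, then

$$\int e^{-\operatorname{tr}(TUYU^*)}dU=\Big(\prod_{j<d}j!\Big)\frac{\det(e^{-t_ip_j})}{\Delta(t)\Delta(-p)}.$$

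With $f_i(p)=e^{-t_ip}$, the last fraction is $\det[\mathbf f]_Y/\Delta(t)$ by (22). In this form the formula extends by continuity to all $Y\ge0$. Letting $k\to\infty$ in (30), which is again justified by (23) and Lemma 5.1, we get

$$E\det[\mathbf f]_Y=\det E[\mathbf f]_Y=\frac{\det(u_i(t_j))}{\det(\beta_1,\ldots,\beta_d)}.$$

Unitary invariance of $Y$ and (37) now give (15). □

*Proof of Theorem 3.2:* Since $X_0=bI$, each $E\Phi_{k,l}^*\Phi_{k,l}$ is a multiple of $I$. Subtract $R_v$ times (33) from (34), take the mean trace, and use (35). This gives (17).

Put $a=b-q$. The Taylor polynomial of $e^{-tp}$ at $p=a$ is

$$e^{-at}\sum_{n<d}\frac{t^n(a-p)^n}{n!}. \tag{39}$$

Together with (24), this shows that $G_0\beta_i=h_i$. Define $\delta_{i,k}=G_k\beta_i-u_i$. By (23) and (24), this function is smooth, has at most polynomial growth, and is $O(t^d)$ at the origin. In particular it belongs to $\mathcal H$. By (31),

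$$(1-\mathcal D)\delta_{i,k}=\kappa_ie^{-qt}\delta_{i,k-1}.$$

Lemma 5.4-ii) then gives $\delta_{i,k}=\kappa_i^k\mathcal G^k(h_i-u_i)$. By (24) and (37),

$$m_k-m(q)=-\sum_{i=1}^d\omega_i\delta_{i,k}^{(d)}(0)$$

and (18) follows from (38).

The derivative of (39) with respect to $a$ is $-t^de^{-at}(a-p)^{d-1}/(d-1)!$. Therefore

$$\partial_b(u_i-h_i)=\frac{t^de^{-at}}{(d-1)!}\,e^*H_a\beta_i.$$

By dominated convergence, this derivative exists in the norm of $\mathcal H$. Since the functional (38) is bounded, we may differentiate (18). Using $\sum_i\omega_i\kappa_i^k\beta_i=B^ke$, we find for $k>d$ that

$$\partial_bm_k=\frac{e^*H_aB^ke}{(d-1)!}\ \sum_{n>d}\kappa_n^{-k}u_n^{(d)}(0)\int_0^\infty e^{-bt}u_n(t)\,dt. \tag{40}$$

By Lemma 5.3 and the Perron–Frobenius theorem, $\kappa_d^{-k}B^k$ tends to a matrix with positive entries. The row $e^*H_a$ is nonnegative and nonzero. So the first factor in (40) is asymptotic to a positive multiple of $\kappa_d^k$.

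Taking $u_{d+1}\ge0$, we have $u_{d+1}^{(d)}(0)>0$. By absolute convergence, the sum in (40) is asymptotic to a positive multiple of $\kappa_{d+1}^{-k}$. With (35), this proves (19). □

*Proof of Proposition 3.1:* Suppose that a smooth solution of (5) has $u(0)\ne0$. By (21), its derivatives of orders $0,\ldots,d-1$ at the origin form an eigenvector of $B$ with eigenvalue $\kappa$. Conversely, the proof of Theorem 3.1 showed that every eigenvalue of $B$ is characteristic, with $u_i(0)=1$. The other characteristic values are described by Lemma 5.4-iii), and uniqueness follows from Lemma 5.4-i).

Finally, the left side of (19) tends to zero by Lemma 5.2, while $c>0$. Hence $\kappa_d<\kappa_{d+1}$. □

*Proof of Corollary 3.1:* For $q=q^*$, the limit in (16) is

$$R_vm(q^*)+(\tau-\tau_0)m'(q^*)/d\le R_vm(q^*)$$

throughout $\mathcal C$. For the lower bound, take $\theta_1$ and all noises independent, centered and circular Gaussian, with $E\theta_1\theta_1^*=R_vS^{-1}$ and $\gamma^2Q_w=(\tau_0/d)S^{-1}$. The algorithm with $q=q^*$, $X_0=I$ and $\hat\theta_1=0$ is the true Kalman filter of this model. It computes the conditional mean, and so minimizes every $J_k$ among all estimators. By (16), its error tends to $R_vm(q^*)$. □

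## VI. Conclusions

For i.i.d. complex Gaussian regressors, white noises independent of them, and $Q$ proportional to $S^{-1}$, the KF algorithm can be analyzed without approximation.

- The stationary law of the Riccati matrix is given by (15), for every dimension and gain.
- The excess error is given by (16), whether or not the algorithm is tuned to the true covariances.
- The same function $m$ gives the minimax error (20) over all estimators.
- For $P_0=p_0Q$ with $p_0>\mu$, the learning curve follows from (17) and (18), and the initial error is forgotten in mean square at the exact rate $\kappa_d/\kappa_{d+1}$.

The formulas are in terms of solutions of (5), which we have not reduced to classical special functions. Real regressors, dependent regressors and general matrices $Q$ are not covered.

## Appendix A: Proof of Theorem 4.1

Since $0\le Y\le X$, both sides of (27) are continuous in $X$. We may therefore assume that $X^{-1}$ has simple eigenvalues $z_1<\cdots<z_d$. Put $z_{d+1}=\infty$. We first recall the derivation of the law of the eigenvalues $\zeta_1<\cdots<\zeta_d$ of $X^{-1}+xx^*$ (cf. [6]).

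The squared moduli $\varepsilon_i$ of the coordinates of $x$ in an eigenbasis of $X$ are independent standard exponential variables, and

$$\prod_j(z-\zeta_j)=\prod_i(z-z_i)\Big(1-\sum_i\frac{\varepsilon_i}{z-z_i}\Big).$$

Taking residues and comparing traces gives

$$\varepsilon_i=-\frac{\prod_j(z_i-\zeta_j)}{\prod_{l\ne i}(z_i-z_l)},\qquad \sum_i\varepsilon_i=\sum_j(\zeta_j-z_j).$$

This is a bijection between the region $z_j<\zeta_j<z_{j+1}$, $1\le j\le d$, and $(0,\infty)^d$. We have $\partial\varepsilon_i/\partial\zeta_j=\varepsilon_i/(\zeta_j-z_i)$. By Cauchy's determinant formula, the Jacobian has modulus

$$\frac{\prod_{i,j}|\zeta_j-z_i|}{\Delta(z)^2}\cdot\frac{\Delta(\zeta)\Delta(z)}{\prod_{i,j}|\zeta_j-z_i|}=\frac{\Delta(\zeta)}{\Delta(z)}.$$

Hence the density of $\zeta$ on this region is

$$\frac{\Delta(\zeta)}{\Delta(z)}\,e^{-\sum_j(\zeta_j-z_j)}. \tag{A.1}$$

Put $\check f(z)=z^{d-1}f(1/z)$. By (22),

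$$\det[\mathbf f]_X=\frac{\det(\check f_i(z_j))}{\Delta(z)},\qquad \det[\mathbf f]_Y=\frac{\det(\check f_i(\zeta_j))}{\Delta(\zeta)}.$$

Integrating the second expression against (A.1), one column at a time, gives

$$E\det[\mathbf f]_Y=\frac{e^{\sum_jz_j}}{\Delta(z)}\det\Big(\int_{z_j}^{z_{j+1}}e^{-\zeta}\check f_i(\zeta)\,d\zeta\Big).$$

Adding to each column all later columns changes every upper limit to infinity. By (25),

$$e^{z}\int_z^\infty e^{-\zeta}\check f(\zeta)\,d\zeta=z^{d-1}(\mathcal Kf)(1/z).$$

This proves (27).

For (28), take $f_1=f$, and let $f_2,\ldots,f_d$ be polynomials of degree less than $d$. The left side of (27) is the determinant with rows $E[f]_Y,[f_2],\ldots,[f_d]$. Multiply the matrix on the right side by $I+N$, which has determinant one. Its rows become $[\mathcal Kf]_X(I+N),[f_2],\ldots,[f_d]$. The last $d-1$ rows are arbitrary, so the first rows agree. □

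## Appendix B: Analysis of the Differential Equation (5)

We prove the four parts of Lemma 5.4.

i) Choose $t_0>0$ such that $1-\kappa e^{-qt}\ge1/2$ for $t\ge t_0$, and let $u$ be a nonzero real solution. If $uu'<0$ on $[t_0,\infty)$, then $|u|$ decreases there.

Otherwise, after a change of sign, $u\ge0$ and $u'\ge0$ at some $t_1\ge t_0$, and they are not both zero. As long as both are nonnegative, (5) gives $tu''\ge u/2$. So $u$, $u'$ and $u''$ are positive on $(t_1,\infty)$, and $u\ge c_1t$ for large $t$. If $u\ge c_nt^n$ for large $t$, two integrations of $u''\ge u/(2t)$ give $u\ge c_{n+1}t^{n+1}$ for large $t$, with $c_{n+1}>0$. Hence $u$ grows faster than every power.

The second case does occur, for instance when $u(t_0)=1$ and $u'(t_0)=0$. The solutions of polynomial growth therefore form a proper subspace of the two-dimensional solution space.

ii) The equation $(1-\mathcal D)u=0$ has the solutions

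$$\mathsf i(t)=\sum_{n\ge0}\frac{t^{n+d}}{n!\,(n+d)!},\qquad \mathsf k(t)=\int_0^\infty s^{d-1}e^{-s-t/s}\,ds.$$

The first grows faster than every power. The second is positive and decreasing, with $\mathsf k(0)=(d-1)!$. Since $\mathcal D=t^d\partial_t\,t^{1-d}\partial_t$, the expression $t^{1-d}(\mathsf i'\mathsf k-\mathsf i\mathsf k')$ is constant. Letting $t\to0$ shows that it equals one. Define

$$\mathcal Gf(t)=\int_0^\infty\mathsf i(t\wedge s)\,\mathsf k(t\vee s)\,f(s)\,s^{-d}e^{-qs}\,ds \tag{B.1}$$

where $\wedge$ and $\vee$ denote minimum and maximum. From $\mathsf i'\mathsf k\le t^{d-1}$ and $t\mathsf i'\ge d\,\mathsf i$ we obtain

$$0<\mathsf i(t\wedge s)\,\mathsf k(t\vee s)\le(t\wedge s)^d/d. \tag{B.2}$$

Since $(t\wedge s)^{2d}\le t^ds^d$, the operator $\mathcal G$ is Hilbert–Schmidt on $\mathcal H$. Its kernel is symmetric. The bounds $(t\wedge s)^{2d}\le s^{2d}$ and $(t\wedge s)^{2d}\le ts^{2d-1}$, with the Schwarz inequality, give

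$$|\mathcal Gf(t)|\le C\|f\|_{\mathcal H}\min(1,\sqrt t). \tag{B.3}$$

The function $\mathcal Gf$ is continuous. Differentiation of (B.1) gives $(1-\mathcal D)\mathcal Gf=e^{-qt}f$ almost everywhere, and everywhere if $f$ is continuous. In particular, $\mathcal G$ is injective.

Any other solution with the properties in ii) differs from $\mathcal Gf$ by a combination of $\mathsf i$ and $\mathsf k$. The growth condition excludes $\mathsf i$, and the condition at the origin then excludes $\mathsf k$.

iii) The origin is a regular singular point of (5), with exponents $0$ and $d$. So there is an analytic solution $\psi=t^d(1+O(t))$, and every solution that tends to zero at the origin is a multiple of it.

By the spectral theorem, $\mathcal H$ has an orthonormal basis of eigenfunctions $u=\kappa\mathcal Gu$, with $|\kappa|\to\infty$. By ii) and (B.3), each of them is a bounded solution of (5) that vanishes at the origin, and hence a multiple of $\psi$. Thus $\kappa$ is characteristic, the eigenvalue is simple, and the zero has order $d$. Conversely, a bounded smooth solution with $u(0)=0$ is a multiple of $\psi$. It lies in $\mathcal H$ and satisfies $u=\kappa\mathcal Gu$ by ii).

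If $\kappa\le0$, the argument in i) applies with $t_0$ arbitrarily small, and shows that $\psi$ is unbounded. All eigenvalues are therefore positive. Since the kernel is positive, replacing $u$ by $|u|$ does not decrease $\langle u,\mathcal Gu\rangle$. The eigenfunction of the largest eigenvalue can hence be taken nonnegative.

iv) If $|f(s)|\le s^a$ with $0<a<d-1$, then (B.2) gives

$$|\mathcal Gf(t)|\le\int_0^\infty\min(1,t/s)^ds^a\,ds=C_at^{a+1}.$$

Starting from (B.3) and using this $d-1$ times, we get

$$|\mathcal G^df(t)|\le C\|f\|_{\mathcal H}\,t^{d-1/2}.$$

By (B.2) and dominated convergence,

$$\lim_{t\to0}\frac{d!\,\mathcal G^{d+1}f(t)}{t^d}=\int_0^\infty\mathsf k(s)\,\mathcal G^df(s)\,s^{-d}e^{-qs}\,ds.$$

The right side is a bounded functional of $f\in\mathcal H$. Its value at $u_n$ is $\kappa_n^{-d-1}u_n^{(d)}(0)$, so these numbers are square summable. Applying the functional to the eigenfunction expansion of $\mathcal G^{k-d-1}f$ gives (38). Absolute convergence follows from the Schwarz inequality. □

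## References

[1] R. Aguech, E. Moulines, and P. Priouret, "On a perturbation approach for the analysis of stochastic tracking algorithms," *SIAM J. Control Optim.*, vol. 39, pp. 872–899, 2000.

[2] E. Bernadac, "Random continued fractions and inverse Gaussian distribution on a symmetric cone," *J. Theoret. Probab.*, vol. 8, pp. 221–259, 1995.

[3] A. Borodin, G. Olshanski, and E. Strahov, "Giambelli compatible point processes," *Adv. Appl. Math.*, vol. 37, pp. 209–248, 2006.

[4] P. Bougerol, "Kalman filtering with random coefficients and contractions," *SIAM J. Control Optim.*, vol. 31, pp. 942–959, 1993.

[5] A. Comtet, C. Texier, and Y. Tourigny, "Products of random matrices and generalised quantum point scatterers," *J. Stat. Phys.*, vol. 140, pp. 427–466, 2010.

[6] P. J. Forrester and E. M. Rains, "Interpretations of some parameter dependent generalizations of classical matrix ensembles," *Probab. Theory Related Fields*, vol. 131, pp. 1–61, 2005.

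[7] F. R. Gantmacher and M. G. Krein, *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, rev. ed. Providence, RI: AMS Chelsea, 2002.

[8] T. Gautié, J.-P. Bouchaud, and P. Le Doussal, "Matrix Kesten recursion, inverse-Wishart ensemble and fermions in a Morse potential," arXiv:2101.08082, 2021.

[9] L. Guo, "Estimating time-varying parameters by the Kalman filter based algorithm: Stability and convergence," *IEEE Trans. Automat. Contr.*, vol. 35, pp. 141–147, 1990.

[10] L. Guo and L. Ljung, "Performance analysis of general tracking algorithms," *IEEE Trans. Automat. Contr.*, vol. 40, pp. 1388–1402, 1995.

[11] Harish-Chandra, "Differential operators on a semisimple Lie algebra," *Amer. J. Math.*, vol. 79, pp. 87–120, 1957.

[12] C. Itzykson and J.-B. Zuber, "The planar approximation. II," *J. Math. Phys.*, vol. 21, pp. 411–421, 1980.

[13] A. B. J. Kuijlaars, "Transformations of polynomial ensembles," in *Modern Trends in Constructive Function Theory*, Contemp. Math., vol. 661. Providence, RI: AMS, 2016, pp. 253–268.

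[14] G. Letac and V. Seshadri, "A characterization of the generalized inverse Gaussian distribution by continued fractions," *Z. Wahrsch. Verw. Gebiete*, vol. 62, pp. 485–489, 1983.

[15] T. M. Nieuwenhuizen, "Exact solutions for spectra and Green's functions in random one-dimensional systems," *Physica A*, vol. 125, pp. 197–236, 1984.

[16] R. Ravikanth and S. P. Meyn, "Bounds on achievable performance in the identification and adaptive control of time-varying systems," *IEEE Trans. Automat. Contr.*, vol. 44, pp. 670–682, 1999.

[17] A. Vakili and B. Hassibi, "A Stieltjes transform approach for studying the steady-state behavior of random Lyapunov and Riccati recursions," in *Proc. 47th IEEE Conf. Decision and Control*, 2008.
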